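# Unconditional Lower Bounds for Properly Learning Quantified Formulas over Finite Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalmau proved that quantified conjunctive formulas over a finite boolean basis are either learnable from equivalence queries alone or, under a cryptographic assumption, unpredictable even with membership queries. We ask whether the assumption can be removed when hypotheses must be formulas over the same basis. On a three-element domain it can: we give a basis for which every such proper learner needs time $2^{\Omega(n^{1/6})}$ on targets with $n$ free variables and size $O(n^2)$. On two elements, any superpolynomial bound would separate P from PSPACE. We also associate a basis with every graph on at least two vertices and prove a trichotomy for its proper learnability. Without edges, equivalence queries suffice. For every other forest, membership queries reduce the number of queries from $2^{\Omega(n)}$ to a polynomial. If there is a cycle, $2^{\Omega(n)}$ queries are needed even when both kinds are allowed. The last two cases occur on five and seven elements, and their lower bounds hold for targets of linear size and hypotheses of any size.

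**Keywords:** exact learning, quantified formulas, query complexity, proper learning

## 1. Introduction

A *basis* is a finite set $S$ of relations on a finite domain. The class $\exists\forall$-Formula($S$) consists of the quantified conjunctions of these relations, applied to variables and constants. Its existential fragment is $\exists$-Formula($S$).

Dalmau (1999) classified the boolean bases. For four families of bases, $\exists\forall$-Formula($S$) is polynomially learnable with improper equivalence queries. For all others it is not polynomially predictable with membership queries, provided that suitable public key cryptosystems exist. He pointed out that no intermediate behaviour occurs, and suggested that membership queries matter only when the relations have unbounded arity.

Dalmau & Jeavons (2003) began the study of larger domains. For existential formulas, the positive result of Idziak et al. (2010) and the negative result of Chen & Valeriote (2019), together with Barto (2018), give a dichotomy on every finite domain. Its negative side is again conditional, and again no basis is learnable only with the help of membership queries. For the boolean case see also ten Cate (2026).

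We show that both features change for *proper* exact learning, where hypotheses must belong to the class being learned. Our bases are indexed by graphs $G$. Each vertex has its own copy of the two truth values, on which it can evaluate circuits. Adjacent vertices can test their results for equality. One further element, $*$, means "undefined".

*Example 1.* Let $G$ be a single edge, so that its basis $S_G$ has domain $\{0_1,1_1,0_2,1_2,*\}$. Let $u$ be a string over $\{0_1,1_1\}$ and $v$ a string over $\{0_2,1_2\}$. A formula over $S_G$ can test $g(u)=h(v)$ for any circuits $g,h$. However, every formula that accepts $(u,v)$, $(u',v)$ and $(u',v')$ also accepts $(u,v')$. A learner with membership queries can check a proposed violation of this rule with four questions. A learner without them has to search along a chain of applications of the rule, and the chain may be exponentially long.

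We prove the following.

(a) For graphs with at least two vertices, $\exists\forall$-Formula($S_G$) is properly polynomially learnable from equivalence queries exactly when $G$ has no edges. With membership queries added, it is so exactly when $G$ is a forest. The lower bounds are $2^{\Omega(n)}$, whatever the size of the hypotheses.

(b) For the one-vertex graph, whose domain has three elements, proper learning takes time $2^{\Omega(n^{1/6})}$ on targets of size $O(n^2)$. The same holds for $\exists$-Formula($S_G$) for every $G$.

(c) Every boolean basis is properly learnable with polynomially many equivalence queries in polynomial space. So the domain in (b) cannot be made smaller without separating P from PSPACE.

Thus Dalmau's suggestion does not extend to proper learning on five elements, even for relations of arity at most three. We also obtain a five-element basis over which universal quantifiers shorten some definitions from size $2^{\Omega(n^{1/6})}$ to polynomial size. To our knowledge, these are the first unconditional superpolynomial lower bounds for learning quantified conjunctive formulas over a fixed finite basis on a finite domain from equivalence and membership queries.

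The positive results in (a) do not yield predictors. Their hypotheses are PSPACE-hard to evaluate, and the learners run in polynomial time because the teacher does the evaluation. Indeed, every $S_G$ simulates monotone circuits, so its formulas are unpredictable under Dalmau's assumption.

Several ingredients are known. The adversary argument and the halving strategy come from approximate fingerprints and certificates (Angluin, 1990; Hegedűs, 1995; Hellerstein et al., 1996). Hanneke, Livni, & Moran (2021) use nearly unanimous votes for proper learning in general. Zhuk & Martin (2019, Section 7) use gates that are switched off by a third value to prove exponential lower bounds on existential definitions. Such bounds also follow by counting; see Bulín & Kompatscher (2023). They do not themselves obstruct learning, since a learner may take time polynomial in the size of its target. Finally, the lower bounds for conjunctive queries of ten Cate et al. (2024) concern a different model, in which each example contains its own structure.

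## 2. Definitions and notation

### 2.1. Learning models

A formula over a domain $D$ comes with a list $x_1,\ldots,x_n$ of free variables, which need not all occur in it. It *accepts* the tuples in $D^n$ that satisfy it and *defines* the set of these tuples. Its *size* is its number of atoms plus its number of variables. We nest conjunctions and quantifiers freely, keeping bound variables distinct, so passing to prenex form does not change the size. Up to renaming, a fixed basis has $2^{O(s\log s)}$ prenex formulas of size at most $s$.

We use the model of Angluin (1988). The learner receives $n$ and a bound $s$ on the size of the target formula. A *membership query* asks whether the target accepts a tuple. An *equivalence query* presents a hypothesis, and receives either *yes* or a tuple on which hypothesis and target differ. The learner must output a hypothesis equivalent to the target. It is *proper* if all its hypotheses belong to the class being learned. They may have size greater than $s$. A randomized learner must succeed with probability at least $1/2$ for every target and teacher.

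The *version space* $V$ is the set of prenex formulas of size at most $s$ in the class that agree with the target on all tuples seen so far. Constants in asymptotic notation may depend on the basis.

All our learning lower bounds use the following standard argument.

**Lemma 2.** *Let $R,X\subseteq D^n$, and let $\mathcal H$ be a set of hypotheses, each of which differs from $R$ somewhere on $X$. Suppose that a random target differs from $R$ at each fixed point of $X$ with probability at most $\eta$. Then a learner whose hypotheses lie in $\mathcal H$ and whose membership queries lie in $X$ needs at least $1/(2\eta)-1$ queries, even if it is randomized.*

**Proof:** For each $H\in\mathcal H$ fix a point $x_H\in X$ where it differs from $R$. Let the teacher return $x_H$ whenever this is a valid counterexample.

Suppose the learner makes at most $Q$ queries, and fix its random choices. Run it for at most $Q$ queries, answering membership queries according to $R$ and each hypothesis $H$ with $x_H$. Counting the point $x_H$ of the output, this run involves at most $Q+1$ points. If the target agrees with $R$ on all of them, the real run is the same and fails. The success probability is therefore at most $(Q+1)\eta$. □

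We prove the lower bounds for $n$ of a convenient form. Adding unused variables gives them for all large $n$.

### 2.2. Logical preliminaries

*Definition 3.* Let $G$ be a simple graph with vertices $1,\ldots,k$. Put $B_j=\{0_j,1_j\}$ and $D=B_1\cup\cdots\cup B_k\cup\{*\}$. The basis $S_G$ consists of the following relations, where $a,b$ range over bits:

- for each $j$, the relation $N_j(x,y,z)$: if $x=a_j$ and $y=b_j$, then $z=(\neg(a\wedge b))_j$;
- for all $i,j$, possibly equal, the relation $C_{ij}(c,x,z)$: if $c\in B_i$ and $x\in B_j$, then $z=x$;
- for all adjacent $i,j$, the relation $E_{ij}(x,y)$: if $x=a_i$ and $y=b_j$, then $a=b$.

Each relation holds whenever its premise fails. A *rule* is a condition of the form

$$c_1\in B_{i_1},\ \ldots,\ c_h\in B_{i_h},\ y\in B_j\ \Longrightarrow\ z=y,$$

where $h\ge1$ and the arguments are variables or constants. It is defined by

$$\exists y_1\cdots\exists y_{h-1}\ \bigwedge_{t=1}^h C_{i_tj}(c_t,y_{t-1},y_t),\qquad y_0=y,\quad y_h=z.$$

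Indeed, if all premises hold, then $y$ is copied along the chain. Otherwise the quantified variables from the first failure onwards can be set to $*$.

Except for monotone circuits, our circuits consist of NAND gates, and compute any constants they need from their inputs.

## 3. The trichotomy theorem

**Theorem 4 (Trichotomy).** *Let $G$ have at least two vertices.*

(a) *If $G$ has no edges, then $\exists\forall$-Formula($S_G$) is properly learnable in polynomial time with $O(ns\log s)$ equivalence queries.*

(b) *If $G$ is a forest with at least one edge, the class is properly learnable in polynomial time with equivalence and membership queries. A proper learner with equivalence queries alone needs $2^{\Omega(n)}$ queries.*

(c) *If $G$ has a cycle, a proper learner with equivalence and membership queries needs $2^{\Omega(n)}$ queries.*

*The lower bounds hold for existential targets of size $O(n)$, and for randomized learners with no limit on time or hypothesis size.*

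The exponent $\Omega(n)$ is optimal, since a learner that always proposes a member of the version space receives at most $|D|^n$ counterexamples.

**Theorem 5.** *Consider $\exists\forall$-Formula($S_G$) when $G$ has one vertex, or $\exists$-Formula($S_G$) for any $G$. On some existential target of size $O(n^2)$, a proper learner with equivalence and membership queries needs either $2^{\Omega(n^{1/6})}$ queries or a hypothesis of size $2^{\Omega(n^{1/6})}$. This holds for randomized learners too.*

**Theorem 6.** *For every boolean basis $S$, both $\exists$-Formula($S$) and $\exists\forall$-Formula($S$) are properly learnable in polynomial space with polynomially many equivalence queries of polynomial size. If $\mathrm P=\mathrm{PSPACE}$, they are properly learnable from equivalence queries in polynomial time.*

The proofs rest on facts about definability, collected in Section 3.1. We describe the tuples that a formula must accept once it accepts a given set. We then show that universal quantifiers define this closure succinctly when $k\ge2$, and exhibit a relation with no short existential definition. Section 3.2 gives the learners of Theorem 4 and Section 3.3 its lower bounds. Sections 3.4 and 3.5 prove Theorems 5 and 6.

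### 3.1. Results in logic

#### 3.1.1. The span of a set of tuples

A *pattern* is a string $\sigma\in\{1,\ldots,k,*\}^n$. The pattern of $x\in D^n$ has entry $j$ where $x[p]\in B_j$, and entry $*$ where $x[p]=*$. A tuple $a$ *fits* $\sigma$ if $a[p]\in B_{\sigma[p]}$ whenever $\sigma[p]\ne *$. For $A\subseteq D^n$, let $A_\sigma$ be the set of members of $A$ that fit $\sigma$.

Fix $\sigma$. If $a$ fits $\sigma$, its *$j$-view* $\pi_j(a)\in\{0,1\}^n$ records the bits of $a$ at the positions with $\sigma[p]=j$, and is zero elsewhere.

A function $t:A_\sigma\to D$ is *$j$-local* if its values lie in $B_j$ and $t(a)$ depends only on $\pi_j(a)$. Position $p$ is *$j$-determined* if $a\mapsto a[p]$ is $j$-local.

Let $\Gamma_{ij}$ be the bipartite graph on two disjoint copies of $\{0,1\}^n$ that has an edge from $\pi_i(a)$ to $\pi_j(a)$ for each $a\in A_\sigma$.

*Definition 7.* Let $x$ have pattern $\sigma$. The set $A$ *spans* $x$ if:

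- (S1) for each $j$, some $a\in A_\sigma$ has $\pi_j(a)=\pi_j(x)$;
- (S2) for each edge $ij$ of $G$, the vertices $\pi_i(x)$ and $\pi_j(x)$ are connected in $\Gamma_{ij}$;
- (S3) no position $p$ with $\sigma[p]=*$ is $j$-determined for any $j$.

We write $\langle A\rangle$ for the set of tuples spanned by $A$. We have $A\subseteq\langle A\rangle$, and each of the three conditions remains true when $A$ grows.

**Lemma 8.** *A formula in $\exists\forall$-Formula($S_G$) that accepts all of $A$ accepts all of $\langle A\rangle$.*

**Proof:** Let $x\in\langle A\rangle$ have pattern $\sigma$. Define an operation $F:D^{A_\sigma}\to D$ as follows. If $t$ is $j$-local, then $F(t)=t(a)$ for any $a$ with $\pi_j(a)=\pi_j(x)$. Such an $a$ exists by (S1). If $t$ is not $j$-local for any $j$, then $F(t)=*$. Note that $F$ sends every constant function to its value.

We check that $F$ preserves the basis. Suppose that some functions satisfy a basic relation pointwise, and that their images satisfy its premise.

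- For $N_j(t,t',t'')$, both $t$ and $t'$ are $j$-local. Then $t''$ is their pointwise NAND, so it is $j$-local and has the required image.
- For $C_{ij}(t,t',t'')$, the premise holds at every point, so $t''=t'$.
- For $E_{ij}(t,t')$, the function $t$ is $i$-local and $t'$ is $j$-local. They label the non-isolated vertices of $\Gamma_{ij}$ with bits, and the two ends of each edge get the same bit. By (S2), $F(t)$ and $F(t')$ carry the same bit.

By induction $F$ preserves every definable relation. For an existential quantifier, apply $F$ to the witnesses. For a constant or a universally quantified value, use a constant function.

Finally, $F$ sends $a\mapsto a[p]$ to $x[p]$. This follows from the definition of views if $\sigma[p]\neq *$, and from (S3) otherwise. □

Put $r=2n+2k$. The shape of $G$ enters through the next lemma.

**Lemma 9.** *Let $k\ge2$.*

(a) *If $G$ has no edges, every member of $\langle A\rangle$ is spanned by at most $r$ members of $A$.*

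(b) *If $G$ is a forest and $\langle A\rangle\ne A$, then some tuple outside $A$ is spanned by at most $r$ members of $A$.*

**Proof:** Let $x\in\langle A\rangle$ have pattern $\sigma$. We first find $W\subseteq A_\sigma$ of size at most $2n+1$ that satisfies (S3). Start with any $a\in A_\sigma$. A position $p$ with $\sigma[p]=*$ can then be $j$-determined only if $a[p]\in B_j$, and at most two further tuples show that it is not. Adding $k$ witnesses for (S1) proves (a).

For (b), assume that $A$ contains every tuple spanned by at most $r$ of its members. We show that $x\in A$.

Let $ij$ be an edge of $G$, and consider a path of length three in $\Gamma_{ij}$. It comes from $a,b,c\in A_\sigma$ with $\pi_j(a)=\pi_j(b)$ and $\pi_i(b)=\pi_i(c)$. Let $J$ be the component of $j$ after the edge $ij$ is deleted from $G$. Since $G$ is a forest, $i\notin J$. Let $y$ be the tuple of pattern $\sigma$ that has the views of $c$ at the vertices in $J$ and the views of $a$ at the others.

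The set $W\cup\{a,b,c\}$ spans $y$. The path gives (S2) for $ij$, and $a$ or $c$ gives it for each other edge. Hence $y\in A$, so the ends of the path are adjacent in $\Gamma_{ij}$.

By shortening paths, any two connected vertices on opposite sides of $\Gamma_{ij}$ are adjacent. So (S2) for $x$ has a single witness for each of the at most $k-1$ edges. Together with $W$ and the witnesses for (S1), these are at most $r$ tuples that span $x$. □

#### 3.1.2. Short definitions with universal quantifiers

In this subsection $k\ge2$. We encode the bits $0,1$ in one of $k+1$ *carriers*: $K_j=B_j$ for $j\geq1$, and $K_0=\{0_1,0_2\}$, where $0_2$ encodes $1$. The carrier $K_0$ is useful because the premise of a rule can test its bits.

**Lemma 10.** *Given $j$ and a quantified boolean formula $\Phi(y)$ with at least one free variable, one can construct in polynomial time a formula $\Phi^j(y,z)$ over $S_G$ such that:*

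(i) *if all entries of $y$ lie in $K_j$, it holds exactly when $z$ is the element of $K_j$ encoding $\Phi(y)$;*

(ii) *it holds when $z$ and all entries of $y$ are $*$.*

**Proof:** For $j\ge1$, we have the gate $N_j$ and the conditional copies $C_{1j}$ and $C_{2j}$. For $K_0$, define $N_0(x,y,z)$ by four rules with constant conclusions, one for each way of placing $x$ and $y$ in $B_1$ and $B_2$. Define $C_{i0}(c,x,z)$ by the two rules $c\in B_i,\ x\in B_h\Rightarrow z=0_h$, for $h=1,2$. All these relations hold when $x=*$.

For a circuit, use one existential variable per internal gate and one copy of $N_j$ per gate. This gives (i) and (ii). In particular it gives formulas $\mathrm{Zero}^j$, $\mathrm{One}^j$ and $\mathrm{And}^j$.

Now take $\Phi$ in prenex form. If $\Phi(y)=\forall w\,\Psi(y,w)$, let $\Phi^j(y,z)$ be

$$\begin{aligned}\exists e_0e_1z_0z_1\Big[&\mathrm{Zero}^j(y_1,e_0)\wedge\mathrm{One}^j(y_1,e_1)\wedge\mathrm{And}^j(z_0,z_1,z)\ \wedge\\&\forall c\,\exists w\,\exists z'\Big(\Psi^j(y,w,z')\wedge\bigwedge_{b=0,1}\big(C_{b+1,j}(c,e_b,w)\wedge C_{b+1,j}(c,z',z_b)\big)\Big)\Big].\end{aligned}$$

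For an existential quantifier, use disjunction in place of $\mathrm{And}$.

Suppose that $y$ lies in the carrier. A value $c\in B_{b+1}$ forces $w$ to encode $b$, and therefore imposes exactly that $z_b$ encode $\Psi(y,b)$. Any other value of $c$ imposes nothing: take $w=e_0$ and the corresponding $z'$. This proves (i). For (ii), set all displayed existential variables to $*$.

The formula $\Psi^j$ occurs only once, so each quantifier adds a constant to the size. □

Reusing one subformula under a universal quantifier is the device of Stockmeyer & Meyer (1973). We also use their theorem in the following form. For a predicate of $(w,y)$ in PSPACE, a quantified boolean formula expressing it, with free variables $y$, can be constructed from $w$ in time polynomial in $|w|+|y|$.

**Lemma 11.** *Let $A_w\subseteq D^n$ be a family of sets whose membership problem is decidable in space polynomial in $|w|+n$. A formula in $\exists\forall$-Formula($S_G$) defining $\langle A_w\rangle$ can be constructed in time polynomial in $|w|+n$.*

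**Proof:** Write $A=A_w$. For a pattern $\sigma$ and $u\in\{0,1\}^n$, consider the following data:

- the bit $d_{pj}(\sigma)$, which says that $p$ is $j$-determined;
- the bit $o_j(\sigma,u)$, which says that some $a\in A_\sigma$ has $\pi_j(a)=u$;
- the bit $f_{pj}(\sigma,u)$, which says that some such $a$ has $a[p]=1_j$;
- for each edge at $j$, the least vertex in the component of $u$ in the bipartite graph of that edge, where $u$ is taken on the side of $j$.

All are computable in polynomial space, the last by Savitch (1970). So Lemma 10 applies to each of their bits.

Fix a surjective encoding of $\{1,\ldots,k,*\}$ by blocks of bits of constant length. Our formula $H(x)$ starts with $n$ blocks of universal variables $c$. A value in $B_1$ is read as $0$, and a value in $B_2$ as $1$. Call $(c,x)$ *live* if all entries of $c$ lie in $B_1\cup B_2$ and $x$ fits the pattern $\sigma$ that they spell. After $\forall c$ come existential variables, subject to four groups of conditions.

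1. For each $p$, rules force $t_p=0_1$ when block $p$ spells an entry that $x[p]$ fits. There is one rule for each bit string that the block can spell.
2. Further rules write the bits spelled by $c$ into fresh variables in every carrier, and write each view $\pi_j(x)$ into fresh variables in $K_j$. Each value written is a constant or some $x[p]$, selected by one block of $c$. All these rules have $t_1,\ldots,t_n\in B_1$ among their premises.
3. From these variables, the formulas of Lemma 10 compute $d_{pj}(\sigma)$ in $K_0$. They compute the other data for $u=\pi_j(x)$ in $K_j$.
4. We impose $C_{jj}(o_j,o_j,1_j)$ and $C_{2j}(d_{pj},f_{pj},x[p])$ for all $p,j$. For each edge $ij$, atoms $E_{ij}$ compare the two component names bit by bit.

Suppose that $(c,x)$ is not live. Set one offending $t_p$ to $*$, the other $t_q$ to $0_1$, and all variables written in groups 2 and 3 to $*$. Every condition then holds.

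If $(c,x)$ is live, all these variables are forced. Group 4 then says that each view of $x$ occurs in $A_\sigma$, that the views of adjacent vertices are connected, and that $x$ has the value prescribed by $\pi_j(x)$ at every $j$-determined position.

A member of $A$ passes this test for every pattern that it fits. A tuple that passes it for its own pattern satisfies (S1)–(S3). Hence $H$ accepts all of $A$ and nothing outside $\langle A\rangle$. By Lemma 8 it defines $\langle A\rangle$. □

#### 3.1.3. A relation without short existential definitions

Here $k\geq1$ is arbitrary. Let $q\ge2$, $m=q^3$ and $n=4m^2+m$. There are $m$ *data variables*. The remaining free variables are *flags*, indexed by quadruples $(j,\beta,i,b)$ with $1\le i,j\le m$ and $\beta,b\in\{0,1\}$. A flag is *raised* if its value lies in $B_1$. For $v\in\{0,1\}^m$ put

$$\mathrm{code}(v)=\{(j,v_j,i,v_i):1\le i,j\le m\}.$$

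Given a tuple, let $I_{j\beta}$ be the set of pairs $(i,b)$ for which $(j,\beta,i,b)$ is raised. The tuple is *crowded* if, for some $j$, both $I_{j0}$ and $I_{j1}$ are nonempty and at least one of the following holds:

- one of the two sets contains both $(i,0)$ and $(i,1)$ for some $i$;
- $|I_{j0}\cap I_{j1}|>q^2$.

The relation $R_q$ rejects the crowded tuples. It also rejects every tuple whose data variables spell a string $u$ over $B_1$ such that all flags in $\mathrm{code}(u)$ are raised. It accepts all other tuples.

Call $v,v'\in\{0,1\}^m$ *opposed* if they agree in at most $q^2$ positions. Graphs of nearly antipodal vectors are a familiar source of large chromatic number; compare Karger, Motwani, & Sudan (1998). We need a standard concentration estimate. Put $\varepsilon=e^{-q/2}$.

**Lemma 12.** *If $X,Y\subseteq\{0,1\}^m$ have density at least $\varepsilon$, then some $v\in X$ and $v'\in Y$ are opposed.*

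**Proof:** Let $\mu$ be the mean Hamming distance from a uniform point to $X$. The bounded differences inequality (McDiarmid, 1989) says that this distance is at most $\mu-t$ with probability at most $e^{-2t^2/m}$. Taking $t=\mu$ gives $\mu\le q^2/2$. The same holds for the set of bitwise complements of members of $Y$. So some point has distances to these two sets that sum to at most $q^2$. □

**Theorem 13.** *Every formula in $\exists$-Formula($S_G$) that defines $R_q$ has at least $1/\gamma$ atoms, where $\gamma=6k\varepsilon+2^{-m}$. If $k=1$, the same holds for $\exists\forall$-Formula($S_G$).*

**Proof:** Let $x(v,u)$ be the tuple with data $u$, value $0_1$ on the flags in $\mathrm{code}(v)$, and value $*$ on the other flags. It belongs to $R_q$ exactly when $u\ne v$.

Define $x(v,v',u)$ in the same way from $\mathrm{code}(v)\cup\mathrm{code}(v')$. If $v,v'$ are opposed, this tuple is not crowded. If moreover $u\notin\{v,v'\}$, it belongs to $R_q$: choose $j,i$ with $u_j\ne v_j$ and $u_i\ne v'_i$, and observe that $(j,u_j,i,u_i)$ is not raised.

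*Forced values.* Let $H$ be a prenex existential formula defining $R_q$. A *solution* is an assignment satisfying all its atoms. For each $v$, define inductively:

- the data variables and the flags in $\mathrm{code}(v)$ are *forced into* $B_1$, and constants in $B_j$ are forced into $B_j$;
- an atom is *active* if the arguments in its premise are forced into the sets that the premise requires;
- the last argument of an active atom $N_j$ or $C_{ij}$ is forced into $B_j$.

For $u\ne v$, the tuple $x(v,u)$ extends to a solution, in which every argument forced into $B_j$ lies in $B_j$. Hence no variable is forced into two sets, and no flag outside $\mathrm{code}(v)$ is forced. Reset all unforced variables to $*$. Active atoms are unchanged and inactive atoms now have false premises, so the result is a solution $\tau_{v,u}$.

By induction on the definition of forcing, every solution with data $u$ and value $0_1$ on $\mathrm{code}(v)$ agrees with $\tau_{v,u}$ on the forced variables. Apply this to a solution extending $x(v,v',u)$. We obtain:

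(†) If $v,v'$ are opposed and differ from $u$, then $\tau_{v,u}$ and $\tau_{v',u}$ agree wherever neither is $*$.

*Popular values.* The *activity set* of an atom is the set of $v$ for which it is active. Suppose there are fewer than $1/\gamma$ distinct activity sets. Those of density at most $\gamma$ do not cover the cube, so we can fix a string $u$ outside all of them.

Call a value $d\ne *$ *popular* for a variable $z$ if $\tau_{v,u}(z)=d$ for at least $\varepsilon2^m$ strings $v\ne u$. By (†) and Lemma 12, each variable has at most one popular value. Fewer than $2k\varepsilon2^m$ strings $v\neq u$ give it a value that is neither popular nor $*$.

Let $\alpha$ be an atom that is active for $u$. Its activity set has density greater than $\gamma$, and it has at most three variables. So it is active for some $v\ne u$ such that $\tau_{v,u}$ gives all its variables their popular values.

Extend $x(u,u)$ to an assignment $\tau$ as follows. Quantified variables that are forced for $u$ receive their popular values, which exist by the preceding paragraph. The others receive $*$.

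For $\alpha$ and $v$ as above, $\tau$ agrees with $\tau_{v,u}$ on the variables of $\alpha$. This includes its free variables: the data are the same, and every flag in $\alpha$ is forced for both $u$ and $v$, so it has value $0_1$ in both assignments. Thus $\tau$ satisfies all atoms that are active for $u$, and places each variable forced into $B_j$ in $B_j$. The other atoms therefore have false premises. So $H$ accepts $x(u,u)$, a contradiction.

We have shown that $H$ has at least $1/\gamma$ distinct activity sets.

*Universal quantifiers when $k=1$.* The *meet* of a nonempty family of values is their common value if they are all equal, and $*$ otherwise. Meets preserve $N_1$ and $C_{11}$.

It follows that restricting the universal variables of a prenex formula to $B_1$ does not change its meaning. Indeed, take a winning existential strategy for the restricted formula. Answer an unrestricted play by the meet of the answers to all plays obtained from it by replacing each $*$ with a bit. Each answer depends only on earlier universal values, and all atoms are satisfied.

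Now expand the restricted formula into an existential one. It has one copy of each atom for every play, and one copy of each existential variable for every assignment to the preceding universal variables. Flipping a fixed set of universal bits permutes these copies. It preserves forcing, since forcing does not distinguish $0_1$ from $1_1$. Hence all copies of an atom have the same activity set, and the original formula has at least $1/\gamma$ atoms. □

### 3.2. Forests are properly learnable

**Proof of Theorem 4(a):** Let $A$ be the set of tuples rejected by less than a fraction $1/(2r)$ of the version space $V$. The learner proposes $\langle A\rangle$.

A positive counterexample lies outside $A$, so it eliminates at least a fraction $1/(2r)$ of $V$. A negative counterexample is spanned by at most $r$ members of $A$, by Lemma 9(a). More than half of $V$ accepts all these members, and so accepts the counterexample by Lemma 8. Those formulas are eliminated. Hence $O(rs\log s)$ queries suffice.

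Given the labelled counterexamples, membership in $A$ and in $\langle A\rangle$ is decidable in polynomial space, by enumerating and evaluating all formulas of size at most $s$. The labels can themselves be recovered one after another in polynomial space, since each is the opposite of the value given by the hypothesis of its round. So Lemma 11 applies, with $w$ consisting of $s$ in unary and the list of counterexamples. It constructs each hypothesis in polynomial time. □

**Proof of the upper bound in Theorem 4(b):** Let $A$ be the set of tuples accepted by more than half of $V$.

If $\langle A\rangle=A$, propose the formula of Lemma 11. Otherwise Lemma 9(b) gives at most $r$ members of $A$ that span a tuple outside $A$. Ask membership queries for these members and that tuple. By Lemma 8, the target disagrees with $A$ on one of them.

In either case the learner finishes, or finds a tuple on which the target disagrees with $A$. Such a tuple eliminates at least half of $V$. This gives a learner that uses polynomial space and $O(ns\log s)$ queries.

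To reach polynomial time, we let the teacher perform the polynomial-space computations, one output bit at a time. It suffices to decide a quantified boolean sentence $\Phi$. Give $\Phi$ a dummy free variable, and propose $\Phi^1(0_1,1_1)$ as an $n$-ary hypothesis. It defines $D^n$ if $\Phi$ is true, and the empty set otherwise. If the answer is *yes*, learning is complete. If not, $\Phi$ is true exactly when the counterexample is negative, which one membership query decides. □

### 3.3. Lower bounds for hypotheses of any size

Fix a pattern $\sigma$ with no entry $*$. A *comparison* is an equation $g(\pi_i(x))=h(\pi_j(x))$, where $ij$ is an edge of $G$ and $g,h$ are circuits with equally many outputs.

**Lemma 14.** *For every system of comparisons of total size $O(n)$, there is an existential formula of size $O(n)$ that rejects exactly the tuples that fit $\sigma$ and violate the system.*

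**Proof:** One rule forces $t=0_1$ if $x$ fits $\sigma$. Atoms $C_{1,\sigma[p]}(t,x[p],y_p)$ copy the input. Atoms $N_j$ evaluate the circuits on the copies, and atoms $E_{ij}$ compare the outputs. If $x$ does not fit $\sigma$, set $t$, the copies and the gates to $*$. □

Below, some vertices of $G$ hold no positions of $\sigma$. Such a vertex has only one view, so (S2) for its edges follows from (S1). Condition (S3) is vacuous. Let $L=2^\ell$ with $\ell\geq 2$, and write $[\,\cdot\,]$ for the truth value of a statement.

**Proof of the lower bound in Theorem 4(b):** Assume that $1$ and $2$ are adjacent. Give each of them $\ell$ positions, so that $n=2\ell$. A tuple fitting this pattern is a pair $(u,v)$ of integers in $\{0,\ldots,L-1\}$. Put

$$P=\{(i,i):0\le i<L\}\cup\{(i+1,i):0\le i<L-1\},\qquad x=(0,L-1).$$

The members of $P$ form a path in $\Gamma_{12}$ between the two views of $x$. Hence $P$ spans $x$, and no formula agrees with $P$ on $X=P\cup\{x\}$.

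For $0\le\theta<L-1$, take the target given by Lemma 14 for the comparison $[u\le\theta]=[v\le\theta]$. Within $X$, it rejects exactly $x$ and $(\theta+1,\theta)$. Choose $\theta$ uniformly and apply Lemma 2 with $R=P$ and $\eta=1/(L-1)$. □

Membership queries defeat these targets by binary search, using pairs outside $P$. A cycle in $G$ allows a third vertex to make all targets reject such pairs. We use two copies of the configuration, so that this vertex cannot also single out $x$.

**Proof of Theorem 4(c):** Let $1,2,\ldots,g$ be a cycle, with $g\ge3$. Give each of its vertices $\ell+1$ positions, so that $n=g(\ell+1)$, and call the pattern $\sigma$. Vertex $1$ holds $(u,\alpha)$ and vertex $2$ holds $(v,\beta)$, where $0\le u,v<L$ and $\alpha,\beta$ are bits. Each vertex $h$ with $3\le h\le g$ holds an integer $0\le w_h<2L$. Consider the following comparisons along the cycle:

$$\alpha=\beta,\qquad v=\lceil w_3/2\rceil\bmod L,\qquad w_3=\cdots=w_g,\qquad\lfloor w_g/2\rfloor=u.$$

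They have exactly one solution $t(w,\alpha)$ for each $0\le w<2L$ and each bit $\alpha$. Put $x=t(2L-1,0)$. Let $R$ consist of all solutions other than $x$, together with all tuples that do not fit $\sigma$.

For $0\le\theta<L-1$, add the comparison

$$[\alpha=0\text{ and }u\le\theta]=[\beta=0\text{ and }v\le\theta],$$

and take the target given by Lemma 14. The new comparison holds at $t(w,\alpha)$ whenever $\alpha=1$ or $w$ is even. For $\alpha=0$ and $w=2u+1$, it fails exactly when $u=\theta$ or $u=L-1$. So the target defines $R\setminus\{t(2\theta+1,0)\}$.

We claim that $R$ spans $x$. The views of $x$ at vertex $1$, at vertex $2$ and at the other cycle vertices occur in $t(2L-2,0)$, $t(0,0)$ and $t(2L-1,1)$, respectively. This gives (S1).

For (S2), the table gives a connecting path for every pair of cycle vertices, so chords are covered too. Each path is listed by the members of $R$ that supply its edges, and $h,h'\ge3$.

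| Pair | Path |
|---|---|
| $1,2$ | $t(2L-2,0),\ t(2L-3,0),\ \ldots,\ t(0,0)$ |
| $1,h$ | $t(2L-2,0),\ t(2L-2,1),\ t(2L-1,1)$ |
| $2,h$ | $t(0,0),\ t(0,1),\ t(2L-1,1)$ |
| $h,h'$ | $t(2L-1,1)$ |

By Lemma 8, no formula defines $R$. Choose $\theta$ uniformly and apply Lemma 2 with $X=D^n$ and $\eta=1/(L-1)$. □

### 3.4. Three elements suffice

We show that the relation $R_q$ of Section 3.1.3 is approximated at every point by a short random formula.

**Lemma 15.** *There is a distribution on formulas of size $O(n^2)$ in $\exists$-Formula($S_G$) such that, for every $x\in D^n$, the random formula differs from $R_q$ at $x$ with probability $2^{-\Omega(q)}$.*

**Proof:** A monotone circuit on the raised flags can serve as a premise of a rule. Introduce a variable for each gate, with rules forcing it to $0_1$ when both of its inputs (for $\wedge$) or one of them (for $\vee$) lie in $B_1$. True gates are then forced into $B_1$, while false gates can be set to $*$.

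Being crowded has a monotone circuit of size $O(m^3)$. Our formula forbids it by a rule with conclusion $1_1=0_1$.

Say that $\rho\in\{0,1\}^m$ *elects* $\beta$ at $j$ if $(i,\rho_i)\in I_{j\beta}$ for at least $m/2+\sqrt m$ indices $i$. It has a *clash* if it elects both bits at some $j$. It is *ready* if for all $i,j$ there are $\beta$ elected at $j$ and $b$ elected at $i$ such that $(j,\beta,i,b)$ is raised. For fixed $\rho$, these conditions have monotone circuits of total size $O(m^3)$.

The formula $T_\rho$ has existential variables $z_1,\ldots,z_m$. Rules force $z_j=\beta_1$ when $\beta$ is elected at $j$. When $\rho$ is ready and all data variables lie in $B_1$, further rules copy $z$ and the data into a circuit of $N_1$ gates that tests them for equality. Its output $o$ is subject to $C_{11}(o,o,0_1)$. When the copying rules do not apply, the whole circuit can be set to $*$.

Thus $T_\rho$ rejects every tuple with a clash. Without a clash, it rejects exactly when $\rho$ is ready and the data spell the elected string over $B_1$.

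Take the conjunction of the rule against crowding with $T_\rho$ for $q$ independent uniform strings $\rho$. Its size is $O(qm^3)=O(n^2)$. It agrees with $R_q$ on crowded tuples, so fix a tuple $x$ that is not crowded.

*Suppose $x\notin R_q$.* Its data spell a string $u$ whose code is raised. If $\rho$ agrees with $u$ in at least $m/2+\sqrt m$ positions, then it elects $u_j$ at every $j$ and is ready, so $T_\rho$ rejects. By the central limit theorem, this event has probability greater than $1/50$ for large $m$. The error probability is at most $(49/50)^q$.

*Suppose $x\in R_q$.* If $\rho$ is ready and has no clash, then the code of the elected string is raised, so the data do not spell that string. Hence $T_\rho$ can reject only through a clash.

A clash at $j$ requires $I_{j0}$ and $I_{j1}$ to be nonempty. Since $x$ is not crowded, each then contains at most one pair for each index $i$, and they share $h\le q^2$ pairs. Add the counts for the two bits at $j$. An index with a shared pair contributes $0$ or $2$, with equal probability. Every other index contributes at most $1$. So a clash requires a sum of $h$ independent uniform signs to reach $2\sqrt m$. By Hoeffding's inequality this has probability at most $e^{-2m/q^2}=e^{-2q}$. The error probability is at most $qm\,e^{-2q}$. □

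**Proof of Theorem 5:** Let $\mathcal H$ consist of the formulas in the class with fewer than $1/\gamma=2^{\Omega(q)}$ atoms. By Theorem 13, none defines $R_q$. Apply Lemma 2 with $R=R_q$, $X=D^n$ and the distribution of Lemma 15, and note that $q=\Theta(n^{1/6})$. □

**Corollary 16.** *Let $G$ consist of two isolated vertices. For large $q$, the relation $R_q$ has a definition of size polynomial in $n$ in $\exists\forall$-Formula($S_G$). Every definition of it in $\exists$-Formula($S_G$) has size $2^{\Omega(n^{1/6})}$.*

**Proof:** Let $x\in\langle R_q\rangle$. By Lemma 9(a), it is spanned by at most $r$ members of $R_q$. For large $q$, Lemma 15 gives a formula that agrees with $R_q$ on these members and on $x$. Lemma 8 then shows that $x\in R_q$. So $\langle R_q\rangle=R_q$, and Lemma 11 gives the short definition. The lower bound is Theorem 13. □

### 3.5. Boolean bases need only polynomially many queries

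We use three facts from Dalmau (1999), who calls a boolean basis *basic* if it is bijunctive, affine, weakly monotone or weakly antimonotone.

1. If $S$ is basic, then either all relations definable in $\exists\forall$-Formula($S$) are affine, or all are definable in $d$-CNF for a constant $d$ (his Lemma 7).
2. If $S$ is not basic, it existentially defines $x\wedge y\to z$ or its dual (his Theorem 16).
3. If $S$ is not Horn, anti-Horn, bijunctive or affine, it existentially defines every boolean relation (his Corollary 19 and Lemma 20, due to Schaefer, 1978).

The sampling step below follows Bshouty et al. (1996).

**Proof of Theorem 6:** Suppose first that $S$ is basic. By fact 1, strict chains of definable $n$-ary relations have polynomial length. The intersection of all relations defined by members of $V$ is therefore a conjunction of polynomially many members, chosen greedily. Propose this conjunction. Every counterexample is positive and makes the next hypothesis strictly larger, so there are polynomially many rounds.

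Now suppose that $S$ is not basic, and put $\delta=1/(4(n+1))$. By Hoeffding's inequality and a union bound over the $2^n$ tuples, there is a list of $M=O(n^3)$ members of $V$ whose acceptance frequency at every tuple is within $\delta$ of that of $V$. We construct a hypothesis $H$ of polynomial size such that:

- if $H$ accepts $x$, at least half of the list accepts $x$;
- if $H$ rejects $x$, at least a fraction $2\delta$ of the list rejects $x$.

Each counterexample then eliminates at least a fraction $\delta$ of $V$, so $O(ns\log s)$ queries suffice.

If $S$ is neither Horn nor anti-Horn, use fact 3. For each formula in the list, introduce an existential variable $b$ and replace each atom $\alpha$ of that formula by a definition of $b\to\alpha$. Require at least half of these variables to be $1$. The resulting $H$ accepts exactly when at least half of the list does. It is existential if all formulas in the list are.

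By duality, it remains to treat Horn $S$. Here fact 2 gives $x\wedge y\to z$, because its dual is not Horn.

We first remove universal quantifiers in the known way (Bubeck & Kleine Büning, 2008). Take one copy of the matrix in which all universal variables are $1$. For each universal variable, take another copy in which only that variable is $0$, sharing the earlier existential variables with the first copy. A winning strategy satisfies all copies. Conversely, given a solution of all copies, answer a play by the coordinatewise conjunction of the first copy and the copies belonging to the zeros of the play. This is a winning strategy, since Horn relations are closed under conjunction. The size grows at most quadratically.

Adjoin to all tuples a coordinate numbered $0$, with constant value $0$. For a formula $\varphi$ in the list and $0\le p\le n$, let $\mu_{\varphi,p}(x)$ say that every $y\ge x$ accepted by $\varphi$ has $y[p]=1$. Forward chaining from the ones of $x$ computes this by a monotone circuit of polynomial size: it holds when either a contradiction or the $p$th variable is derived. By closure under conjunction, $\varphi$ rejects $x$ exactly when $\mu_{\varphi,p}(x)$ holds for some $p$ with $x[p]=0$.

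Let $H$ require, for each $p$, that $x[p]=1$ whenever $\mu_{\varphi,p}(x)$ holds for more than $2\delta M$ members of the list. These requirements have monotone circuits as premises, so they have short existential definitions from $x\wedge y\to z$. If $H$ rejects $x$, more than $2\delta M$ members reject it. If $H$ accepts $x$, at most $(n+1)\cdot2\delta M=M/2$ members reject it.

In every case the hypothesis can be found from the previous answers by exhaustive search in polynomial space. If $\mathrm P=\mathrm{PSPACE}$, it can be found in polynomial time. □
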